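\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title{Detuned Clocks and the Optimal Tail Exponent of Bidirectional Age of Incorrect Information under Uncoordinated Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bidirectional age of incorrect information (BAoII) of an entity resets only when its knowledge of itself and its knowledge of a partner are correct at the same time. It therefore depends on how two update schedules interleave. We ask how two entities that cannot coordinate should time their updates. We assume Poisson drifts, instantaneous and reliable delivery, and arbitrary stationary schedules that are independent of each other and of the drifts. For all drift, measurement, and transmission rates, we find the best tail exponent of BAoII, which is given by a dilogarithm. Periodic clocks with slightly different periods approach it, whereas identical periods are strictly suboptimal. For fast drift, it is $\pi^2/6$ times the exponent of the memoryless policy. In the same limit, we express the smallest probability that an entity misses a deadline as the integral of a Jacobi theta function. When the measurement rate is an integer multiple of the transmission rate, both entities attain this limit by matching the beat period of their clocks to the deadline, and we also locate the limiting minimum average BAoII within $14\%$.
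\end{abstract}

\section{Introduction}
Participants in a virtual dynamic environment (VDE) act on two kinds of information: what they measure about themselves, and what the others report. A joint action, such as passing an object between two avatars, needs both to be correct at once.

Age of information \cite{kaul} describes how old a report is, and age of incorrect information (AoII) \cite{maatouk} describes how long it has been wrong. Schiavo, Favero, Buratto, and Badia \cite{schiavo} introduced the bidirectional AoII (BAoII), the time since an entity was last correct about both itself and its partner. They study a memoryless policy, in which each entity measures at Poisson instants and transmits each measurement with a fixed probability, and they optimize its two parameters. An AoII for a source with several components is also considered in \cite{cosandal}, where a single monitor chooses which sensor to poll.

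BAoII raises a question that does not arise for a sum of individual ages. A reset needs a measurement by one entity and a transmission by the other to be close in time. If the entities run on separate clocks, neither can aim at the updates of the other. Which schedules are then best? In particular, should two identical entities use the same period?

We answer this for stationary schedules that are independent of each other and of the drifts. Let $d$ be the drift rate, and let $m$ and $pm$ be the allowed measurement and transmission rates. First, we show that the best exponential decay rate for the tail of BAoII is
\begin{equation}\label{eq:gamma}
\gamma^*=\frac{2pm^2}{d}\left(\frac{\pi^2}{6}-\Li_2\big(e^{-d/m}\big)\right),
\end{equation}
where $\Li_2(z)=\sum_{n\ge1}z^n/n^2$. Periodic clocks approach this value as an irrational mismatch between their periods tends to zero, but at zero mismatch the exponent drops. Second, for $d/m\to\infty$, we find the least probability that a given entity misses a deadline. Third, in the same limit and for integer $1/p$, we show that the average BAoII of the memoryless policy exceeds the minimum by $27\%$ to $45\%$. We also determine when transmitting every measurement maximizes \eqref{eq:gamma} under a cost budget.

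The closest problem outside the age literature is asynchronous neighbor discovery, where a beacon must fall in a listening window of another device. Coprime periods are a standard tool there \cite{disco}. Kindt and Chakraborty \cite{kindt} obtain optimal worst-case latencies by counting the clock offsets that each beacon covers. We borrow both ideas. For BAoII, however, the window is the random time until the next drift, so no offset is covered with certainty and counting does not give the optimum. We use instead an extremal property of equally spaced points, related to the polarization theorem of Hardin, Kendall, and Saff \cite{hks}. That theorem concerns the minimum of a potential, while we need an exponential mean.

Sec.~\ref{sec:setting} describes the policies and Sec.~\ref{sec:metric} the metric. Sec.~\ref{sec:system} contains the theorems, which Sec.~\ref{sec:results} evaluates numerically. Sec.~\ref{sec:conclusions} lists what remains open. The longer proofs are in the Appendix.

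\section{Uncoordinated Updates}\label{sec:setting}
Entity $i\in\{1,2\}$ measures itself at a random set of instants $M_i\subset\R$ and transmits at a subset $T_i\subseteq M_i$. Its state drifts at the points of a Poisson process $N_i$ of rate $d>0$. Fix $m>0$ and $p\in(0,1]$, and put
\[
\lambda=pm,\qquad \rho=d/m .
\]
Throughout the paper, a \emph{policy} satisfies two conditions.
\begin{itemize}
\item Each pair $(M_i,T_i)$ is stationary, with intensities at most $m$ and $\lambda$, and $T_i$ is almost surely nonempty.
\item $(M_1,T_1)$, $(M_2,T_2)$, $N_1$, and $N_2$ are independent.
\end{itemize}
Thus, the entities may agree in advance on different rules with arbitrary memory. They share no time origin, and their timing does not react to what they measure or receive. Headsets or sensors driven by free-running clocks are examples.

\subsection{Memoryless Policy}
In the policy of \cite{schiavo}, $M_i$ is Poisson with rate $m$, and each of its points belongs to $T_i$ independently with probability $p$.

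\subsection{Periodic Policies}
Let $p=r/s$ be a fraction in lowest terms and let $\varepsilon\ge0$. Under $\Pi(\varepsilon)$, entity~1 measures with period $1/m$ and entity~2 with period $(1+\varepsilon)/m$. Each transmits the first $r$ of every $s$ measurements. The two patterns receive independent uniform shifts. We call the clocks \emph{identical} if $\varepsilon=0$ and \emph{detuned} otherwise. The relative phase of detuned clocks completes one turn in a \emph{beat period} of $(1+\varepsilon)/(m\varepsilon)$.

\section{The Metric: BAoII and Its Tail}\label{sec:metric}
As in the Markov chain of \cite{schiavo}, delivery is instantaneous and reliable, and a drift invalidates all earlier observations of the drifting entity. Entity $i$ is \emph{informed} at time $\tau$ if $N_i$ has no point in $(a,\tau]$ and $N_{3-i}$ has no point in $(b,\tau]$, where $a$ and $b$ are the last points of $M_i$ and $T_{3-i}$ in $(-\infty,\tau]$. Its BAoII is
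\[
\Delta_i(\tau)=\tau-\sup\{\tau'\le\tau:\ i\text{ is informed at }\tau'\}.
\]
We study the probability $V_i(t)=\Prob(\Delta_i(0)>t)$ of missing a deadline $t$, together with the average and the tail exponent,
\[
\bar\Delta_i=\int_0^\infty V_i(t)\,\mathrm{d}t,\qquad
\gamma_i=\liminf_{t\to\infty}\frac{-\ln V_i(t)}{t}.
\]
By stationarity, $V_i(t)$ is the probability that $i$ is uninformed throughout $[0,t]$. \emph{Fast drift} means $\rho\to\infty$ with $m$ and $p$ fixed.

The memoryless policy is our baseline, and standard Markov chain formulas evaluate it.

\begin{proposition}\label{prop:poisson}
Under the memoryless policy,
\begin{equation}\label{eq:poisson}
\bar\Delta_i=\frac{d}{m(m+d)}+\frac{d}{\lambda(\lambda+d)}+\frac{d^2}{m\lambda(m+\lambda+2d)}.
\end{equation}
For fast drift, $\bar\Delta_i\sim\rho/(2\lambda)$, $\gamma_i\sim2\lambda/\rho$, and $V_i(x\rho/\lambda)\to e^{-2x}$ for each $x>0$.
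\end{proposition}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

Equation \eqref{eq:poisson} differs from the value $(2p+1)/(4pm)$ in \cite[Th.~1]{schiavo}, which is obtained by halving a reset time. That value does not depend on $d$, so it is not the time average of the penalty, which vanishes as $d\to0$.

\section{System Analysis}\label{sec:system}
All our bounds involve the kernel
\[
f(y)=-\ln\big(1-e^{-|y|}\big)=\sum_{n\ge1}\frac{e^{-n|y|}}{n},
\]
which is decreasing and strictly convex on $(0,\infty)$. An interval of length $u$ contains a drift of a given entity with probability $e^{-f(du)}$. Termwise integration gives
\[
F(\rho):=\int_0^\rho f(y)\,\mathrm{d}y=\frac{\pi^2}{6}-\Li_2(e^{-\rho}),
\]
so that $\gamma^*=2\lambda F(\rho)/\rho$.

Fix $i$ and $t$, and write $M=M_i$ and $T=T_{3-i}$. Almost surely, these sets are disjoint and unbounded in both directions. For $b\in T$, let $b-u_b$ and $b+v_b$ be the points of $M$ just before and just after $b$. Let $B$ consist of $T\cap(0,t]$ and the last point of $T$ in $(-\infty,0]$. Then $\E|B|\le\lambda t+1$.

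\begin{lemma}\label{lem:product}
Every policy satisfies
\begin{equation}\label{eq:lower}
V_i(t)\ge\E\exp\Big(-\sum_{b\in B}\big[f(du_b)+f(dv_b)\big]\Big).
\end{equation}
If all gaps of $M$ and all gaps of $T$ are at least $1/m$, then
\begin{equation}\label{eq:upper}
V_i(t)\le\E\exp\Big(-\sum_{(a,b)}f\big(d(a-b)\big)\Big),
\end{equation}
where the sum is over $a\in M\cap[0,t]$ and $b\in T\cap[0,t]$ with $|a-b|<1/m$.
\end{lemma}
\begin{proof}
Condition on $M$ and $T$. Suppose that, for every $b\in B$, $N_i$ hits $(b-u_b,b)$ and $N_{3-i}$ hits $(b,b+v_b)$. Take $\tau\in[0,t]$, and let $b\in B$ be the last transmission up to $\tau$. If $\tau<b+v_b$, entity $i$ is wrong about itself. Otherwise, it is wrong about its partner. So it is uninformed throughout $[0,t]$. Within each of the two families, any two intervals are nested or disjoint. The probability of hitting them all is thus a product over the minimal intervals, which is at least the product over all of them. This gives \eqref{eq:lower}.

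Now take a pair in \eqref{eq:upper}. By the gap assumption, no point of $M\cup T$ lies between $a$ and $b$. If $a<b$, being uninformed at $b$ requires a point of $N_i$ in $(a,b]$. If $b<a$, being uninformed at $a$ requires a point of $N_{3-i}$ in $(b,a]$. Distinct pairs give disjoint intervals, so these events are independent.
\end{proof}

\subsection{Tail Exponent}
\begin{theorem}\label{th:exponent}
Let $d,m>0$ and $p\in(0,1]$.
\begin{enumerate}
\item[(i)] Every policy satisfies $V_i(t)\ge e^{-\gamma^*(t+1/\lambda)}$ for all $t\ge0$ and $i=1,2$.
\item[(ii)] If $p$ is rational and $\varepsilon>0$ is irrational, then $\Pi(\varepsilon)$ has $\gamma_1,\gamma_2\ge\gamma^*/(1+\varepsilon)$.
\item[(iii)] If $p$ is rational, then $\Pi(0)$ has $\gamma_i=2\lambda f(\rho/2)<\gamma^*$. For fast drift, it has $\bar\Delta_i\sim\pi e^{\rho/2}/(2\lambda\rho)$.
\end{enumerate}
In particular, for every $p$, the supremum of $\min(\gamma_1,\gamma_2)$ over all policies is $\gamma^*$.
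\end{theorem}
\begin{proof}
(i) Condition on $T$. For a Borel set $A\subset(0,\infty)$, the probability that $u_b\in A$ is at most the mean number of points of $M$ in $b-A$. Hence $u_b$ has a density bounded by $m$. Since $f$ decreases,
\[
\E[f(du_b)\mid T]\le m\int_0^{1/m}f(du)\,\mathrm{d}u=\frac{F(\rho)}{\rho}.
\]
The same holds for $v_b$. The sum in \eqref{eq:lower} therefore has mean at most $2(\lambda t+1)F(\rho)/\rho$, and Jensen's inequality gives the claim.

(ii) Let $L$ and $L'$ be the periods of $M_i$ and $M_{3-i}$. Take a continuous function $g$, supported in $(-1/m,1/m)$, with $0\le g(u)\le f(du)$. The map $b\mapsto\sum_{a\in M}g(a-b)$ is a translate of a fixed continuous $L$-periodic function with mean $L^{-1}\int g$. The set $T$ is a union of $r$ progressions of step $sL'$, and $sL'/L$ is irrational. By Weyl's equidistribution theorem, uniformly in the two shifts,
\[
\sum_{b\in T\cap[\frac1m,\,t-\frac1m]}\ \sum_{a\in M}g(a-b)=\frac{pt}{LL'}\int g+o(t).
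\]
Now \eqref{eq:upper} gives $\gamma_i\ge pm^2(1+\varepsilon)^{-1}\int g$. Let $\int g$ increase to $2F(\rho)/d$.

(iii) With identical clocks, $du_b=y$ and $dv_b=\rho-y$ for all $b$, where $y$ is uniform on $(0,\rho)$. Put $\phi=f(y)+f(\rho-y)$ and $c=r+2$. The number of points of $T$ in any interval differs from $\lambda$ times its length by at most $r$. Hence Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:locked}
\E\,e^{-(\lambda t+c)\phi}\le V_i(t)\le\E\,e^{-(\lambda t-c)^+\phi}.
\end{equation}
Thus $\gamma_i=\lambda\min_y\phi=2\lambda f(\rho/2)$. Strict convexity gives $f(\rho/2)<F(\rho)/\rho$.

Integrating \eqref{eq:locked} shows that $|\lambda\bar\Delta_i-\E[1/\phi]|\le c$. At $y=\rho/2+z$, the quantity $e^{\rho/2}\phi$ is at least $2\cosh z$ and tends to this value as $\rho\to\infty$. By dominated convergence,
\[
\rho e^{-\rho/2}\,\E[1/\phi]\to\int_\R\frac{\mathrm{d}z}{2\cosh z}=\frac\pi2 .
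\]

For the last statement, combine (i) with (ii), applied to rational values increasing to $p$ and irrational $\varepsilon\to0$.
\end{proof}

Identical clocks keep their initial offset forever, and an offset near half a period makes resets rare. Detuned clocks pass through all offsets.

As in \cite{schiavo}, let a measurement cost $k_m>0$ and a transmission cost $k_\lambda>0$. Theorem~\ref{th:exponent} tells us how to divide a budget between them.

\begin{corollary}\label{cor:cost}
Consider maximizing $\gamma^*$ over $m$ and $p$ subject to $(k_m+pk_\lambda)m\le K$, and put $\rho_0=d(k_m+k_\lambda)/K$. The maximum is attained at $p=1$ if and only if
\begin{equation}\label{eq:threshold}
k_\lambda\le\frac{k_m}{1-\rho_0f(\rho_0)/F(\rho_0)} .
\end{equation}
\end{corollary}
\begin{proof}
Write $\gamma^*=2\lambda H(m)/d$ with $H(m)=mF(d/m)$. Then $H'=F(\rho)-\rho f(\rho)>0$ and $H''=\rho^2f'(\rho)/m<0$. Let $m_0=K/(k_m+k_\lambda)$. Any $m<m_0$ is worse than $m=\lambda=m_0$. For $m\ge m_0$, the best choice is $\lambda=(K-k_mm)/k_\lambda$, which makes $\ln\gamma^*$ concave in $m$. Its derivative at $m_0$ is
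\[
\frac1{m_0}\left(1-\frac{\rho_0f(\rho_0)}{F(\rho_0)}-\frac{k_m}{k_\lambda}\right),
\]
and this is nonpositive exactly when \eqref{eq:threshold} holds.
\end{proof}

\subsection{Finite Deadlines}
The exponent describes $t\to\infty$ and does not say how much detuning suits a given deadline. Define $\Theta(0)=1$ and, for $x>0$,
\begin{equation}\label{eq:theta}
\Theta(x)=\int_0^1\prod_{j\in\Z}\Big(1-e^{-|j+u|/x}\Big)\,\mathrm{d}u .
\end{equation}
This function is continuous and nonincreasing. Put $q=e^{-1/x}$. By Jacobi's triple product identity, the integrand equals the theta series $\sum_{n\in\Z}(-1)^nq^{n(n-1)/2+nu}$ divided by $\prod_{n\ge1}(1-q^n)$. Therefore,
\begin{equation}\label{eq:series}
\Theta(x)=\frac{1+2x\sum_{n\ge1}\frac{(-1)^n}{n}\,q^{n(n-1)/2}(1-q^n)}{\prod_{n\ge1}(1-q^n)}.
\end{equation}

\begin{lemma}\label{lem:lattice}
Let $D$ be a stationary point process on $\R$, possibly with multiple points, of intensity at most $x$. Then
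\[
\E\prod_{y\in D}\big(1-e^{-|y|}\big)\ge\Theta(x).
\]
Equality holds for a uniformly shifted lattice of spacing $1/x$. Moreover, $\Theta$ is convex.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

\begin{theorem}\label{th:deadline}
For all $d$, $m$, $p$, and $t\ge0$, every policy satisfies
\begin{equation}\label{eq:converse}
V_i(t)\ge\Theta\Big(\frac{\lambda t+1}{\rho}\Big),\qquad i=1,2 .
\end{equation}
Fix $x>0$ and let $t=x\rho/\lambda$. For fast drift, the infimum of $V_1(t)$ over all policies tends to $\Theta(x)$. If $1/p$ is an integer, then under $\Pi(\varepsilon)$ with $\varepsilon=1/(mt)$, both $V_1(t)$ and $V_2(t)$ tend to $\Theta(x)$.
\end{theorem}
\begin{proof}
Consider the offsets $d(a-b)$ with $a\in M$ and $b\in B$, counted with multiplicity. Since $M$ is stationary and independent of $B$, they form a stationary process of intensity at most $(\lambda t+1)/\rho$. They include $-du_b$ and $dv_b$ for each $b\in B$. Hence \eqref{eq:lower} and Lemma~\ref{lem:lattice} give \eqref{eq:converse}. The matching upper bounds are proved in Appendix~\ref{app:deadline}.
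\end{proof}

With $\varepsilon=1/(mt)$, the beat period is $t+1/m$. The clocks should thus slip by one tick per deadline. This rule does not require knowing $d$.

\subsection{Average BAoII}
\begin{theorem}\label{th:mean}
For all $d$, $m$, and $p$, every policy satisfies $\bar\Delta_i\ge(0.346\,\rho-1)/\lambda$. If $1/p$ is a fixed integer and $\rho$ is large enough, some policy satisfies $\bar\Delta_1,\bar\Delta_2\le0.393\,\rho/\lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

The policy in Theorem~\ref{th:mean} uses detuned clocks, with a small random delay that is redrawn once per beat.

\section{Results}\label{sec:results}
All values in this section are evaluations of closed forms. Table~\ref{tab:exponent} compares tail exponents for $p=1$. The memoryless exponent is then $\frac m2\big(3+\rho-\sqrt{(3+\rho)^2-8}\big)$, by \eqref{eq:eigen} below. Identical periodic clocks improve on it at $\rho=1$ and $\rho=2$. They are already worse at $\rho=5$, and they lose almost three orders of magnitude at $\rho=20$. Replacing Poisson sampling by periodic sampling can therefore harm BAoII when the two periods agree.

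\begin{table}[t]
\caption{Tail Exponent Divided by $m$, for $p=1$}\label{tab:exponent}
\centering
\begin{tabular}{cccc}
\toprule
$\rho$ & Memoryless & Identical clocks & Optimum $\gamma^*/m$\\
\midrule
1 & 0.586 & 1.866 & 2.472\\
2 & 0.438 & 0.917 & 1.505\\
5 & 0.258 & 0.171 & 0.655\\
10 & 0.156 & 0.0135 & 0.329\\
20 & 0.0873 & $9.1\cdot10^{-5}$ & 0.164\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\caption{Fast-Drift Probability of Missing the Deadline $x\rho/\lambda$}\label{tab:deadline}
\centering
\begin{tabular}{ccc}
\toprule
$x$ & Memoryless, $e^{-2x}$ & Optimum, $\Theta(x)$\\
\midrule
0.5 & 0.368 & 0.237\\
1 & 0.135 & 0.0466\\
2 & 0.0183 & 0.00175\\
\bottomrule
\end{tabular}
\end{table}

For fast drift, $F(\rho)\to\pi^2/6$. By Proposition~\ref{prop:poisson}, this is also the limiting ratio of $\gamma^*$ to the memoryless exponent. Table~\ref{tab:deadline} shows the gain at finite deadlines. At $x=2$, the miss probability falls by a factor of ten with no additional measurements or transmissions.

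For the average, the memoryless constant $1/2$ is to be compared with the interval $[0.346,0.393]$ of Theorem~\ref{th:mean}. With identical clocks, the average instead grows exponentially in $\rho$.

Finally, condition \eqref{eq:threshold} holds for every budget when $k_\lambda\le k_m$. For the ratio $k_\lambda=2k_m$ used in \cite{schiavo}, it holds at $\rho_0=1/2$ and fails at $\rho_0=1$.

\section{Conclusions}\label{sec:conclusions}
For two entities with independent stationary schedules that ignore the drifts, we determined the optimal tail exponent of BAoII at all rates. For fast drift, we also determined the least probability that an entity misses a deadline. Both optima are approached by periodic schedules whose relative phase keeps moving.

We have not found the exact constant for the minimum average BAoII. Nor do we know whether both entities can reach $\Theta(x)$ together when $1/p$ is not an integer. Policies that react to measurements or to received packets lie outside our model, and the lower bounds do not apply to them.

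\appendices

\section{Proof of Proposition~\ref{prop:poisson}}\label{app:poisson}
The two error indicators of entity $i$ are independent two-state chains. Both fail at rate $d$, and they recover at rates $m$ and $\lambda$. Their product chain $Y$ is reversible. So $\Delta_i(0)$ has the law of the time $S$ that the stationary chain needs to hit the informed state $o$.

For a finite irreducible chain with stationary law $\pi$, one has $\E S=\int_0^\infty(P_{oo}(t)/\pi_o-1)\,\mathrm{d}t$ \cite[Ch.~2]{aldous}. Here,
\[
\frac{P_{oo}(t)}{\pi_o}=\Big(1+\frac dm e^{-(m+d)t}\Big)\Big(1+\frac d\lambda e^{-(\lambda+d)t}\Big).
\]
Integration gives \eqref{eq:poisson}, and hence $\bar\Delta_i\sim\rho/(2\lambda)$.

The generator killed at $o$ has a positive right eigenvector $\psi$ with eigenvalue $-\gamma$, where $0<\gamma<m+\lambda$. Normalize $\psi$ to be $1$ on the state with both errors. Let $\psi_1$ and $\psi_2$ be its values when only the self-knowledge, or only the knowledge of the partner, is wrong. The eigenvalue equations are
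\begin{equation}\label{eq:eigen}
\begin{gathered}
\psi_1=\frac{d}{m+d-\gamma},\qquad \psi_2=\frac{d}{\lambda+d-\gamma},\\
\gamma=\lambda(1-\psi_1)+m(1-\psi_2).
\end{gathered}
\end{equation}
As $d\to\infty$, they give in turn $\psi_1,\psi_2\to1$, then $\gamma\to0$, and then $\gamma\sim2m\lambda/d$. Moreover,
\[
\E[\psi(Y_t);S>t]=e^{-\gamma t}\,\E[\psi(Y_0);S>0].
\]
Thus $\gamma_i=\gamma$. Since $\pi_o\to0$ for fast drift, we also get $V_i(t)=(1+o(1))e^{-\gamma t}$, uniformly in $t$.

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}
The equality case is definition \eqref{eq:theta}. We prove the inequality first on a circle. The argument uses two known devices: moving points apart raises a convex potential outside them \cite{abe,hks}, and Jensen's inequality can be applied separately to the $k$-th neighbor distances for each $k$ \cite{fejes}.

Take $n\ge1$ points $Y=(y_1,\dots,y_n)$ on $\R/L\Z$, and put
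\[
f_L(\theta)=\sum_{j\in\Z}f(\theta+jL),\qquad U_Y(\theta)=\sum_{j=1}^nf_L(\theta-y_j).
\]
The function $f_L$ is even, integrable on the circle, and strictly convex on $(0,L)$. The integral of $U_Y$ does not depend on $Y$. Equally spaced points, at distance $h=L/n$, have potential $W=f_h$. We claim that, for all $c\ge0$,
\begin{equation}\label{eq:order}
\int_0^L(U_Y-c)^+\ge\int_0^L(W-c)^+ .
\end{equation}
For $c\le\min W$, this follows from $\int U_Y=\int W$. For larger $c$, the set $\{W>c\}$ consists of $n$ arcs of a common length $w\in(0,h)$, centered at the equally spaced points.

\emph{Step 1: separating the points.}
Attach to each point a closed arc of length $w$ centered at it. A \emph{block} is a progression of points with step $w$, and its arc is the union of their arcs. Start with the points of $Y$ as singleton blocks. Whenever the arcs of two blocks meet, lift the blocks to $\R$ so that their arcs still meet. Replace them by a single block with the same number of points and the same mean. Its arc has length at most $nw<L$.

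Let $z_1\le\dots\le z_k$ be the points before such a merge, and $z_1'<\dots<z_k'$ the points after it. The old arcs form an interval, so $z_{j+1}-z_j\le w$. Hence $z_j'-z_j$ is nondecreasing in $j$, and it sums to zero. In particular, all $z_j$ lie in $[z_1',z_k']$. For any differentiable convex $\varphi$ on this interval, Chebyshev's sum inequality gives
\[
\sum_j\big[\varphi(z_j')-\varphi(z_j)\big]\ge\sum_j\varphi'(z_j)(z_j'-z_j)\ge0 .
\]

After at most $n-1$ merges, we reach a configuration $Z$ whose $n$ arcs have disjoint interiors. Their union $A$ has length $nw$ and contains the arc of every earlier block. If $\theta\notin A$, then $y\mapsto f_L(\theta-y)$ is smooth and convex on each lifted arc, so no merge decreased the potential at $\theta$. Thus $U_Y\le U_Z$ outside $A$. Since the total integrals agree,
\begin{equation}\label{eq:step1}
\int_AU_Y\ge\int_AU_Z .
\end{equation}

\emph{Step 2: equalizing the gaps.}
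Let $G(y)=\int_{-w/2}^{w/2}f_L(y+\theta)\,\mathrm{d}\theta$, which is convex on $(w/2,L-w/2)$. List the points of $Z$ in cyclic order, with $z_{j+n}=z_j+L$. For $1\le k<n$, the differences $z_{j+k}-z_j$ lie in $[w,L-w]$, and their mean over $j$ is $kh$. By Jensen's inequality,
\begin{align*}
\int_AU_Z&=\sum_{k=0}^{n-1}\sum_{j=1}^nG(z_{j+k}-z_j)\\
&\ge n\sum_{k=0}^{n-1}G(kh)=\int_{\{W>c\}}W .
\end{align*}
Combine this with \eqref{eq:step1} and subtract $cnw$. We obtain $\int_A(U_Y-c)\ge\int_0^L(W-c)^+$, which proves \eqref{eq:order}.

For $u\ge0$, we have $e^{-u}=1-u+\int_0^\infty e^{-c}(u-c)^+\,\mathrm{d}c$. Hence \eqref{eq:order} yields
\begin{equation}\label{eq:circle}
\frac1L\int_0^Le^{-U_Y}\ge\frac1L\int_0^Le^{-W}=\Theta(n/L).
\end{equation}
The resulting bound also holds for $n=0$.

\emph{Step 3: stationary processes.}
Since $\Theta$ is nonincreasing, we may assume that $D$ has intensity exactly $x$. Let $U(\theta)=\sum_{y\in D}f(\theta-y)$, and let $U^\ell$ be the same sum over $D\cap[0,\ell)$. Place $J$ independent copies of $D\cap[0,\ell)$ end to end on a circle of length $J\ell$. On each segment, the total potential is at least the potential of that segment's own copy. Take expectations in \eqref{eq:circle} and let $J\to\infty$. The law of large numbers and the continuity of $\Theta$ give
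\[
\frac1\ell\int_0^\ell\E\,e^{-U^\ell(\theta)}\,\mathrm{d}\theta\ge\Theta(x).
\]
The omitted points satisfy
\[
\int_0^\ell\E\big[U(\theta)-U^\ell(\theta)\big]\,\mathrm{d}\theta\le2x\int_0^\infty yf(y)\,\mathrm{d}y<\infty .
\]
Since $e^{-u}$ is $1$-Lipschitz on $[0,\infty)$ and $U$ is stationary, $\E\,e^{-U(0)}\ge\Theta(x)-O(1/\ell)$. Letting $\ell\to\infty$ proves the inequality.

Finally, apply the inequality to a random choice between two uniformly shifted lattices. This shows that $\Theta$ is convex.

\section{Upper Bounds in Theorem~\ref{th:deadline}}\label{app:deadline}
For $R>0$, let $\Theta_R(x)$ be defined as in \eqref{eq:theta}, keeping only the factors with $|j+u|/x<R$. By dominated convergence, $\Theta_R$ is continuous on $(0,\infty)$ and decreases to $\Theta$ as $R\to\infty$.

Both policies below satisfy the gap condition of Lemma~\ref{lem:product}. Let $D$ be the multiset of offsets $d(a-b)$ with $a\in M$ and $b\in T\cap[0,t)$, and fix $R<\rho$. An offset in $(-R,R)$ comes from a pair counted in \eqref{eq:upper}, unless $M$ has a point outside $[0,t]$ and within $R/d$ of it. The latter event has probability at most $2R/\rho$. Therefore,
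\begin{equation}\label{eq:local}
V_i(t)\le\E\prod_{y\in D,\ |y|<R}\big(1-e^{-|y|}\big)+\frac{2R}{\rho}.
\end{equation}
It suffices to show that the expectation tends to $\Theta_R(x)$ for each $R$. Note that $\lambda t=x\rho\to\infty$.

\emph{One entity, any $p$.}
Let $\beta$ be the largest prime not exceeding $\lambda t$. By the prime number theorem, $\beta\sim\lambda t$. Choose $\alpha\in\{\lfloor mt\rfloor-1,\lfloor mt\rfloor\}$ not divisible by $\beta$. Let $M_1$ have period $t/\alpha$, with every $\lceil1/p\rceil$-th point transmitted, and let $M_2=T_2$ have period $t/\beta$. Shift the two patterns independently and uniformly.

For $i=1$, the set $T\cap[0,t)$ has exactly $\beta$ points. Every integer has a unique form $l\beta-j\alpha$ with $l\in\Z$ and $0\le j<\beta$. So $D$ is a uniformly shifted lattice of spacing $dt/(\alpha\beta)$. This spacing tends to $1/x$, as required.

\emph{Both entities, $p=1/k$.}
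Use $\Pi(\varepsilon)$ with $\varepsilon=1/(mt)$, and let $L$ be the period of $M$. The period of $T$ is $kL+k\varepsilon/m$ for $i=1$, and $kL-k\varepsilon/m$ for $i=2$. Since $dk\varepsilon/m=1/x$, in both cases
\[
D=\omega+dL\,\Z+\Big\{0,\frac1x,\dots,\frac{n-1}{x}\Big\}.
\]
Here $n=|T\cap[0,t)|$, and $\omega$ is uniform modulo $dL$ given $T$. We have $n=\lambda t+O(1)$, so $n/x$ and $dL$ both equal $\rho+O(1)$. In each period, therefore, $D$ coincides with a progression of step $1/x$ outside a stretch of length $O(1)$. The interval $(-R,R)$ avoids these stretches with probability $1-O(1/\rho)$. Averaging over $\omega$ shows that the expectation in \eqref{eq:local} is $\Theta_R(x)+O(1/\rho)$.

\section{Proof of Theorem~\ref{th:mean}}\label{app:mean}
\emph{Lower bound.}
Put $\kappa=\int_0^\infty\Theta$. Integrating \eqref{eq:converse} and using $\Theta\le1$ gives $\bar\Delta_i\ge(\kappa\rho-1)/\lambda$. By \eqref{eq:series}, the values of $\Theta$ at $0.1,0.3,\dots,1.5$ exceed, respectively,
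\[
0.800,\ 0.448,\ 0.237,\ 0.124,\ 0.064,\ 0.033,\ 0.017,\ 0.009 .
\]
Since $\Theta$ is convex, the midpoint rule underestimates its integral. Thus $\kappa>0.2\cdot1.732>0.346$.

\emph{The policy.}
Let $p=1/k$, $\beta=\lceil\rho/3\rceil$, $\nu=k\beta$, and $\Lambda=(\nu+2)/m$. Entity~1 measures with period $1/m$ and transmits every $k$-th measurement. Entity~2 works in rounds $n\in\Z$, with independent variables $\xi_n$ uniform on $[0,1)$. In round $n$, it measures at
\[
n\Lambda+\frac1m\Big(j+\frac{j+k\xi_n}{\nu}\Big),\qquad 0\le j<\nu,
\]
and transmits when $k$ divides $j$. The two schedules receive independent uniform shifts, modulo $k/m$ and $\Lambda$. The rate limits hold, and all gaps are at least $1/m$.

\emph{One round.}
In the time coordinate of entity~2, we have $M_1=(\Z+y)/m$, where $y$ is uniform on $[0,1)$ and independent of the shift of entity~2. Pair measurement $j$ of round $n$ with the point $n\Lambda+(j+y)/m$ of $M_1$. Their time difference, multiplied by $d$, is
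\begin{equation}\label{eq:offset}
\rho\Big(\frac{j+k\xi_n}{\nu}-y\Big).
\end{equation}
Fix $i$ and condition on the shifts. In each round, the pairs that consist of a point of $M_i$ and a point of $T_{3-i}$ are those with $j$ in one residue class modulo $k$. If $j$ ranged over this whole class, \eqref{eq:offset} would be a lattice of spacing $\rho/\beta$, uniformly shifted by $\xi_n$.

Fix $R>6$, take $\rho>R$, and keep those pairs whose offset $z$ in \eqref{eq:offset} satisfies $|z|<R$. They have $|j-y\nu|=O(1)$. Hence they lie in $I+n\Lambda$, where $I$ is an interval of length $O(1/m)$ that depends only on $y$. Let $P_n$ be the product of $1-e^{-|z|}$ over the kept pairs of round $n$. Given the shifts, the $P_n$ are independent.

Unless $y$ is within $O(1/\rho)$ of $0$ or $1$, the restriction $0\le j<\nu$ removes no lattice point from $(-R,R)$. Then $P_n$ has conditional mean $\theta=\Theta_R(\beta/\rho)$. For every $y$, some admissible $j$ has $|j-y\nu|\le k$, and its offset is at most $2\rho/\beta\le6$ in absolute value. So $P_n\le1-e^{-6}$ always, and for the exceptional $y$ we set $\theta=1-e^{-6}$.

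\emph{Summing over rounds.}
Let $J_t$ be the number of intervals $I+n\Lambda$ that lie in the observation window of length $t$. Given $y$, the position of the rounds relative to this window is uniform modulo $\Lambda$. Thus $J_t$ has mean $(t-|I|)^+/\Lambda$ and takes only the nearest integer values. By \eqref{eq:upper}, $V_i(t)\le\E\,\theta^{J_t}$. Also,
\begin{align*}
\int_0^\infty\E\big[\theta^{J_t}\mid y\big]\,\mathrm{d}t
&=|I|+\Lambda\sum_{n\ge0}\frac{\theta^n+\theta^{n+1}}{2}\\
&=|I|+\frac\Lambda2\cdot\frac{1+\theta}{1-\theta}.
\end{align*}
The exceptional values of $y$ contribute $O(\Lambda/\rho)$ to the average, and $\Lambda\sim\rho/(3\lambda)$. Letting $\rho\to\infty$ and then $R\to\infty$, we obtain
\[
\limsup_{\rho\to\infty}\frac{\lambda\bar\Delta_i}{\rho}\le\frac16\cdot\frac{1+\Theta(1/3)}{1-\Theta(1/3)}<0.393,
\]
because \eqref{eq:series} gives $\Theta(1/3)<0.4042$.

\end{document}
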